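# Representing Any Hierarchy in a Metric Cone with Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Cone embedding places the nodes of a graph in a metric cone and reads their level in a hierarchy from their distance to the apex. Hyperbolic embedding is supported by the theorem that trees embed almost isometrically, but the corresponding question for cones does not appear to have been studied. In this paper, we ask how much a metric must be distorted when its root is placed at the apex, and we obtain three sharp answers.

1) Every rooted metric space has such an embedding with distortion at most
$$\kappa=\min_{0<k<2}\frac{\sqrt{1+k^2}}{\sin(k\log 2)}=2.085\ldots,$$
and no smaller constant is possible. The worst case among graphs of depth $N$ is $\kappa-\Theta(1/\log^2N)$.

2) For trees, for the Poincaré ball and for the class of CAT(0) spaces, the optimal constant is $\sqrt2$.

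3) A cone over a Euclidean space improves on the best Hilbert space embedding by a factor of at most $\gamma\approx1.42$, and this factor is also optimal.

---

Non-Euclidean spaces are now widely used to represent hierarchical data. In Poincaré embedding [Nickel and Kiela, 2017], the level of a node is read from its distance to an origin, although the space itself does not single out any origin. Takehara and Kobayashi [2021] therefore proposed embedding graphs in a metric cone, whose apex supplies a reference point. They argued that the curvature of a cone suits trees, and that cones also accommodate hierarchies in which a node has several parents.

These arguments leave two questions open.

The first concerns trees. Sarkar [2011] proved that every finite tree embeds in the Poincaré disk with distortion $1+\varepsilon$, and the root can be put at the origin. Is the same true in a suitable cone, with the root at the apex?

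The second concerns hierarchies that are not trees. Their distortion in Euclidean and hyperbolic spaces can be arbitrarily large. What is the worst possible distortion in a cone, and which hierarchy attains it?

In this paper, we answer both questions, allowing the base of the cone to be any length space. First, we show that the exact price of placing the root of a general hierarchy at the apex is $\kappa=2.085\ldots$. The subsets of a finite set, ordered by inclusion, form an asymptotically extremal example. On this example, every nearly optimal embedding recovers the depth of most nodes at most scales. Second, we show that the analogue of Sarkar's theorem fails for every choice of base: the correct constant for trees is $\sqrt2$. We also determine exactly how much can be gained from a Euclidean base, the case used in the experiments of Takehara and Kobayashi.

Section 1 reviews earlier work. Section 2 gives the construction and the theorems. Section 3 applies them to two families of graphs, and Section 4 discusses what remains open. The proofs are in the appendices.

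## 1 Related Work

### 1.1 Euclidean and Hyperbolic Models

In Hilbert space, the complete binary tree of depth $N$ requires distortion $\Omega(\sqrt{\log N})$ [Bourgain, 1986], and the $N$-dimensional Hamming cube requires $\sqrt N$ [Enflo, 1969]. Enflo's proof uses only the quadrilateral inequality, so it also applies to the Poincaré ball. For trees, De Sa et al. [2018] analyze the dimension and precision needed by Sarkar's construction. Our lower bound for trees uses forks, as does the proof of Bourgain's theorem by Matoušek [1999]. Unlike those arguments, ours cannot assume any convexity of the target, because the base is arbitrary.

### 1.2 Cone Models

Kobayashi and Wynn [2020] used metric cones to modify the curvature of a data space. Takehara and Kobayashi [2021] introduced cone embedding. They gave conditions under which the heights are determined by the base points and the exact cone distances. That result starts from data that already lie in a cone, whereas we ask how close general data are to such a configuration.

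### 1.3 Lipschitz Geometry of Cones

Mendel and Naor [2015] proved that the cone over $L_1$ is bi-Lipschitz embeddable in $L_1$. Kovalev [2012] and Eriksson-Bique [2015] transfer Euclidean embeddings from a bounded base to its cone. Eskenazis et al. [2025] use cones to embed metric transforms of CAT(0) spaces. These estimates are not concerned with optimal constants.

The existence of *some* universal constant in our problem is folklore. Every metric space lies in a normed space, and a normed space is uniformly bi-Lipschitz equivalent to the cone over its unit sphere, by the inequality of Dunkl and Williams [1964]. To our knowledge, the optimal constants below are new. Our construction is a variant of the quasihyperbolic metric of Gehring and Palka [1976]. For Euclidean bases we use the Gaussian kernel of Schoenberg [1938], as Mendel and Naor [2004] did for truncated Euclidean metrics.

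## 2 Methods

Throughout, $(M,d)$ is a metric space with a root $o$, and $\rho(x)=d(o,x)$ is the *depth* of $x$. Graphs are connected and carry the shortest-path metric. Logarithms are natural. The letters $C,\lambda$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute.

### 2.1 Metric Cone and Distortion

The metric cone over a length space $Z$ with parameter $\beta>0$ is $Z\times[0,1]/Z\times\{0\}$, with distance
$$\tilde d((z,s),(z',t))=\beta\sqrt{s^2+t^2-2st\cos\bigl(\pi\min(d_Z(z,z')/\beta,1)\bigr)}.$$
This is a metric [Bridson and Haefliger, 1999, I.5.9]. When embedding an unbounded space, we replace $[0,1]$ by $[0,\infty)$.

We call $\beta s$ the *height* of $(z,s)$, and $\pi\min(d_Z/\beta,1)$ the *angle* between two points. Put $\sin_*t=\sin\min(t,\pi/2)$. This function is concave, nondecreasing and 1-Lipschitz on $[0,\infty)$. Two points with heights $r,r'$ and angle $\theta$ are at distance
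$$\Delta(r,r',\theta)=\sqrt{(r-r')^2+4rr'\sin_*^2(\theta/2)}.\tag{1}$$

A map from $M$ to a cone thus gives a height function $h\ge0$ and a pseudometric $\theta\le\pi$ on $\{h>0\}$. Conversely, every such pair comes from a cone, because every metric space embeds isometrically in a Banach space. We write $\tilde d(x,y)=\Delta(h(x),h(y),\theta(x,y))$.

Multiplying all heights by a constant multiplies all distances by that constant. An embedding has *distortion at most $1/c$* if, after such a rescaling,
$$c\,d(x,y)\le\tilde d(x,y)\le d(x,y)\qquad(x,y\in M).\tag{2}$$
It is *rooted* if $h(o)=0$. Some condition of this kind is needed for finite $M$. Indeed, $h\equiv R$ and $\theta=d/R$ give distortion tending to $1$ as $R\to\infty$, but these heights express no hierarchy.

### 2.2 Spiral Embedding

We make the height proportional to the depth, with a slope $a<1$. The unused part of each edge length is spent on turning around the apex, so a long geodesic from the root unrolls approximately into a logarithmic spiral.

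> **Algorithm 1: Spiral embedding**
>
> **Input:** a finite graph $G$ with edge lengths $\ell_{xy}>0$, a root $o$ and a slope $a\in(0,1)$.
>
> 1. Compute the depths. Set $h=a\rho$ and $\beta=\max h$.
> 2. For each edge $xy$, let $\alpha_{xy}$ be the largest $\alpha\in[0,\pi]$ with $\Delta(h(x),h(y),\alpha)\le\ell_{xy}$.
> 3. Let $Z$ be the metric graph $G$ with new edge lengths $\beta\alpha_{xy}/\pi$.
>
> **Output:** the points $(x,h(x)/\beta)$ in the cone over $Z$.

The algorithm needs one single-source shortest-path computation and one pass over the edges. To describe its performance, put
$$L=\log2,\qquad m(a)=a\,\sin_*\!\left(L\,\frac{\sqrt{1-a^2}}{a}\right).$$
The function $m$ has a unique maximizer $a_*=0.580\ldots$, and $m(a_*)=1/\kappa$ (Appendix A).

### 2.3 Optimal Distortion for General Hierarchies

Let $Q_N$ be the family of subsets of $\{1,\dots,N\}$, with distance $|A\mathbin{\triangle}B|$ and root $\emptyset$. This is the Hamming cube, viewed as a hierarchy of concepts that are specified by sets of attributes.

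**Theorem 1.**

**(a)** *For every rooted metric space and every $a\in(0,1)$, there is a cone embedding with $h=a\rho$ that satisfies (2) with $c=m(a)$. In particular, distortion $\kappa$ is always achievable. For finite graphs, Algorithm 1 gives such an embedding.*

**(b)** *Let $N\ge2$, and suppose that all points other than the root have depth in $[1,N]$. Then there is a rooted embedding with distortion at most $\kappa-\lambda/\log^2N$ whose height is a strictly increasing function of the depth.*

**(c)** *Suppose that an embedding of $Q_N$ in any metric cone satisfies (2), and that $\Lambda:=N/(1+h(o))\ge2$. Then*
$$\frac1c\ge\kappa-\frac{C}{\log^2\Lambda}.$$

By (b) and (c), the worst rooted distortion among unweighted graphs of depth $N$ is $\kappa-\Theta(1/\log^2N)$. Part (c) assumes no relation between heights and depths, and it does not require the root to be exactly at the apex. Letting $N\to\infty$ shows that the least distortion of $\ell_1$ in a metric cone is exactly $\kappa$, wherever its origin is placed.

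The factor $\log2$ comes from nodes with a common descendant. Two disjoint sets of size $u$ are joined by a shortest path through the root, and also by one through their union, which has depth $2u$. Along the second path, each half can turn by only about $\int_u^{2u}\sqrt{1-a^2}\,(at)^{-1}dt$. A large slope therefore leaves too small an angle between the two sets, while a small slope puts both too close to the apex.

### 2.4 Identifiability of the Depth

The extremal example also shows that low distortion alone can force the heights to represent the hierarchy.

**Theorem 2.** *Let $N\ge2$ and $0\le\varepsilon\le0.1$. Suppose that a rooted embedding of $Q_N$ satisfies (2) with $c=1/(\kappa+\varepsilon)$. If $A_j$ is a uniformly random set of size $j$, then*
$$\frac1{\log N}\sum_{j=1}^N\frac1j\,\mathbb E\left(\frac{h(A_j)}{j}-a_*\right)^2\le C\left(\varepsilon+\frac1{\log N}\right).$$

Thus a nearly optimal embedding of a large $Q_N$ has height close to $a_*$ times the depth for most nodes, when all scales of depth receive equal weight. Neither the base points nor the base space need to be known.

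### 2.5 Comparison with Poincaré Embedding

Trees and the Poincaré ball are CAT(0) spaces. For this class the constant is smaller, but it is not $1$.

**Theorem 3.**

**(a)** *Every rooted CAT(0) space has a cone embedding with $h=\rho/\sqrt2$ that satisfies (2) with $c=1/\sqrt2$. For finite weighted trees, Algorithm 1 with $a=1/\sqrt2$ gives such an embedding.*

**(b)** *If an embedding of the complete binary tree of depth $N$ in any metric cone satisfies (2), then*
$$\frac1c\ge\sqrt2-\frac1{\sqrt N}-\frac{2h(o)}N.$$

**(c)** *The least distortion of the Poincaré ball of any dimension $n\ge2$ in a metric cone is exactly $\sqrt2$, whether or not the embedding is required to be rooted.*

Part (b) covers all bases and all values of $\beta$, so tuning the curvature cannot remove the obstruction.

### 2.6 Using a Euclidean Base

The bases above are adapted to the data. For a Euclidean base, the relevant constant is
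$$\gamma=\max_{0<t\le\pi}\sqrt{\frac{1-\cos t}{1-e^{-t^2/2}}}\approx1.42.$$

**Theorem 4.**

**(a)** *For every $\beta$, the cone over a Euclidean or Hilbert space embeds in Hilbert space with distortion at most $\gamma$.*

**(b)** *For every $\gamma'<\gamma$, some finite subset of a cone over a Euclidean space, containing the apex, has no Hilbert space embedding with distortion at most $\gamma'$.*

Hence, when the dimension is unrestricted, adding heights to a Euclidean embedding reduces the best achievable distortion by a factor of at most $\gamma$. This holds even if the base points and heights are optimized together.

## 3 Examples

Table 1 compares the models on the two extremal families. Its entries are proved bounds on the optimal distortion; no numerical experiments are involved. The first two rows are the results recalled in Section 1.1. The third follows from the first and Theorem 4, and the last follows from Theorems 1 and 3.

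**Table 1.** Optimal distortion for two hierarchies of depth $N$.

| Target | Complete binary tree | $Q_N$ |
|---|---|---|
| Euclidean space | $\Omega(\sqrt{\log N})$ | $\ge\sqrt N$ |
| Poincaré ball | $\le1+\varepsilon$ | $\ge\sqrt N$ |
| Cone over a Euclidean base | $\Omega(\sqrt{\log N})$ | $\ge\sqrt N/\gamma$ |
| Cone over the best base, rooted | between $\sqrt2-N^{-1/2}$ and $\sqrt2$ | $\kappa-\Theta(1/\log^2N)$ |

For finite trees, three dimensions suffice to approach $\sqrt2$. The base produced by Algorithm 1 is a weighted tree, which we may embed in the Poincaré disk by Sarkar's theorem. For a suitable $\beta$, every angle is then multiplied by a factor in $[1/(1+\varepsilon),1]$. By (1) and the concavity of $\sin_*$, the resulting rooted embedding in a cone over the disk has distortion at most $(1+\varepsilon)\sqrt2$.

## 4 Discussion and Future Works

We have shown that 1) metric cones represent all hierarchies with the optimal universal distortion $\kappa$, 2) the optimal constant for trees and hyperbolic spaces is $\sqrt2$, and 3) no such universal bound is possible with a Euclidean base. Cones can therefore handle multiple parents far better than Euclidean or hyperbolic spaces, provided that the base is adapted to the graph.

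Our results concern worst-case distortion, and they do not describe the maximizer of the softmax objective used in training. Topics for further work include 1) an analogue of Theorem 2 for that objective, 2) the optimal constant for planar graphs, which lies in $[\sqrt2,\kappa]$, and 3) the least distortion of $\ell_p$ in a cone for $1<p<\infty$, $p\ne2$.

## References

- S. Alexander, V. Kapovitch and A. Petrunin. *Alexandrov Geometry: Foundations.* AMS, 2024.
- J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.* 56, 1986.
- M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature.* Springer, 1999.
- C. De Sa, A. Gu, C. Ré and F. Sala. Representation tradeoffs for hyperbolic embeddings. arXiv:1804.03329, 2018.
- C. Dunkl and K. Williams. A simple norm inequality. *Amer. Math. Monthly* 71, 1964.
- P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* 8, 1969.
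- S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded curvature manifolds and orbifolds. arXiv:1507.08211, 2015.
- A. Eskenazis, M. Mendel and A. Naor. An optimal algorithm for average distance in typical regular graphs. arXiv:2510.18722, 2025.
- F. Gehring and B. Palka. Quasiconformally homogeneous domains. *J. Analyse Math.* 30, 1976.
- K. Kobayashi and H. Wynn. Empirical geodesic graphs and CAT(k) metrics for data analysis. *Stat. Comput.* 30, 2020.
- L. Kovalev. Symmetric products of the line: embeddings and retractions. arXiv:1212.1698, 2012.
- J. Matoušek. On embedding trees into uniformly convex Banach spaces. *Israel J. Math.* 114, 1999.
- M. Mendel and A. Naor. Euclidean quotients of finite metric spaces. *Adv. Math.* 189, 2004.
- M. Mendel and A. Naor. Expanders with respect to Hadamard spaces and random graphs. *Duke Math. J.* 164, 2015.
- M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.
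- Yu. Reshetnyak. Inextensible mappings in a space of curvature no greater than $K$. *Siberian Math. J.* 9, 1968.
- R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.
- I. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.
- D. Takehara and K. Kobayashi. Representing hierarchical structure by using cone embedding. arXiv:2102.08014, 2021.

## Appendix A. Derivation of the Constant $\kappa$

With $k=\sqrt{1-a^2}/a$, we have $m(a)=\sin_*(Lk)/\sqrt{1+k^2}$. This positive $C^1$ function of $k$ tends to $0$ at both ends of $(0,\infty)$, and its derivative is negative when $Lk\ge\pi/2$. For $\phi=Lk<\pi/2$, the derivative vanishes exactly when
$$\tan\phi-\phi=L^2/\phi.$$
The left side increases from $0$ to $\infty$ and the right side decreases. There is therefore one solution, $\phi=0.972\ldots$, and it gives the maximum.

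From now on $\phi$ denotes this solution, and $b_*=\sqrt{1-a_*^2}$. We have $\phi=Lb_*/a_*$, $\tan\phi=L/(a_*b_*)$ and $1/\kappa=a_*\sin\phi$. Consequently,
$$b_*(\phi-\tan\phi)=-a_*L,\qquad \frac{b_*}{\cos\phi}=\kappa L.\tag{3}$$

## Appendix B. Derivation of the Upper Bounds

Suppose that $M$ is a subset of a geodesic space $Y$. Let $f:(0,\infty)\to(0,\infty)$ be 1-Lipschitz and piecewise $C^1$, with $f(\rho(x))\le\rho(x)$ for $x\in M\setminus\{o\}$. Set $h(o)=0$ and $h=f\circ\rho$ elsewhere on $Y$, and define
$$\theta(x,y)=\min\left\{\pi,\ \inf_\Gamma\int_\Gamma\frac{\sqrt{1-\dot h^2}}{h}\,ds\right\}.\tag{4}$$
The infimum is over unit-speed curves of finite length from $x$ to $y$ in $Y\setminus\{o\}$, with $\inf\emptyset=\infty$. The symbol $\dot h$ denotes the derivative along the curve. Concatenation of curves shows that $\theta$ is a pseudometric.

**Claim 5.** *This embedding satisfies $\tilde d\le d$ on $M$. Suppose in addition that $\mu=\sqrt{1-(f')^2}/f$ is nonincreasing. For $x,y\ne o$, put $u=\rho(x)$, $v=\rho(y)$ and $w=(u+v+d(x,y))/2$. Then*
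$$\theta(x,y)\ge\min\left\{\pi,\ \int_u^w\mu+\int_v^w\mu\right\}.$$

**Proof.** Take a geodesic $\Gamma$ from $x$ to $y$. If it contains $o$, then $\tilde d(x,y)\le h(x)+h(y)\le d(x,y)$.

Otherwise, let $\Theta(s)$ be the integral in (4) along $\Gamma$ up to time $s$. Choose $\nu\in[0,1]$ with $\nu\Theta(d(x,y))=\theta(x,y)$. The planar curve $h(\Gamma(s))e^{i\nu\Theta(s)}$ has squared speed $\dot h^2+\nu^2(1-\dot h^2)\le1$. Its endpoints are at distance $\tilde d(x,y)$, which proves the first assertion.

Since $\rho$ is 1-Lipschitz, the integrand in (4) is at least $\mu(\rho)$ almost everywhere. Every curve from $x$ to $y$ has length at least $(w-u)+(w-v)$, and both summands are nonnegative. At arc length $s$ from its start we have $\rho\le u+s$, and at arc length $s$ from its end we have $\rho\le v+s$. Integrating over the initial piece of length $w-u$ and the final piece of length $w-v$ gives the second assertion. ∎

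**Proof of Theorem 1(a).** Take for $Y$ a Banach space containing $M$, and let $f(t)=at$. Then $\mu(t)=k/t$, where $k=\sqrt{1-a^2}/a$. Pairs containing the root have $\tilde d/d=a\ge m(a)$.

For any other pair of distinct points, assume $u\le v$ and write
$$u=pe^{-\sigma},\qquad v=pe^{\sigma},\qquad w=pe^{\xi},\qquad p=\sqrt{uv}.$$
Then $d(x,y)=2p(e^\xi-\cosh\sigma)$. The triangle inequality gives $v\le w\le u+v$, so $(\sigma,\xi)$ belongs to
$$\mathcal D=\{(\sigma,\xi):\ 0\le\sigma\le\xi,\ \ \xi>0,\ \ e^\xi\le2\cosh\sigma\}.$$
By (1) and Claim 5,
$$\frac{\tilde d(x,y)}{d(x,y)}\ge R_a(\sigma,\xi):=a\,\frac{\sqrt{\sinh^2\sigma+\sin_*^2(k\xi)}}{e^\xi-\cosh\sigma}.$$
For fixed $\xi$, this expression is strictly increasing in $\sigma$.

If $\xi\le L$, comparison with $\sigma=0$ gives
$$R_a\ge a\,\frac{\sin_*(k\xi)}{\xi}\cdot\frac{\xi}{e^\xi-1}.\tag{5}$$
The right side is strictly decreasing in $\xi$ and equals $m(a)$ at $\xi=L$.

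If $\xi\ge L$, comparison with $\cosh\sigma=e^\xi/2$ gives
$$R_a\ge a\sqrt{1-4e^{-2\xi}\bigl(1-\sin_*^2(k\xi)\bigr)}.\tag{6}$$
The right side is nondecreasing in $\xi$ and equals $m(a)$ at $\xi=L$. Thus $R_a\ge m(a)$ on $\mathcal D$, which proves (2).

Now consider Algorithm 1. Its output expands no edge, so it expands no distance. For the embedding just constructed, $\theta(x,y)\le\alpha_{xy}$ on every edge that avoids $o$. Edges at $o$ have $\alpha_{xy}=\pi$. By the triangle inequality, the angles produced by the algorithm are therefore at least $\theta$. The heights are the same, so its distances are at least $m(a)d$. ∎

**Proof of Theorem 1(b).** Let $\eta=\delta/\log^2N$, where $\delta>0$ is a small absolute constant. Both $\eta$ and $\eta\log N$ are $O(\delta)$. Take the same $Y$ and
$$f(t)=a_*\max(t,1)^{1-\eta}.$$
The function $\mu$ is constant on $(0,1)$ and jumps down at $1$. For $t>1$ and small $\delta$,
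$$\frac{d\log\mu}{d\log t}=\frac{\eta (f')^2}{1-(f')^2}-(1-\eta)<0.$$
Hence Claim 5 applies. With $p,\sigma,\xi$ as above and $a=a_*p^{-\eta}$, it gives
$$\frac{\tilde d(x,y)}{d(x,y)}\ge R(a,\eta,\sigma,\xi):=a\,\frac{\sqrt{\sinh^2((1-\eta)\sigma)+\sin_*^2I}}{e^\xi-\cosh\sigma},$$
where
$$I=\frac12\left(\int_{-\sigma}^{\xi}+\int_{\sigma}^{\xi}\right)\sqrt{a^{-2}e^{2\eta t}-(1-\eta)^2}\;dt.$$
Note that $R(a,0,\sigma,\xi)=R_a(\sigma,\xi)$ and $0\le a_*-a\le\eta\log N$.

The function $R$ is smooth near $(a_*,0,0,L)$, because $\phi<\pi/2$. At that point,
$$\partial_\eta R=a_*\cos\phi\int_0^L\frac{a_*^{-2}t+1}{b_*/a_*}\,dt>0.$$
So there is a fixed open neighborhood $U$ of $(0,L)$ such that, for small $\delta$ and $(\sigma,\xi)\in U\cap\mathcal D$,
$$R\ge m(a)+\lambda\eta\ge\frac1\kappa-C(\eta\log N)^2+\lambda\eta=\frac1\kappa+(\lambda-C\delta)\eta.\tag{7}$$
The second inequality uses $m'(a_*)=0$.

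We next check that $\inf_{\mathcal D\setminus U}R_{a_*}>1/\kappa$. For $a=a_*$, the monotone right sides of (5) and (6) exceed $1/\kappa$ whenever $\xi\ne L$. This gives a uniform gap for $|\xi-L|\ge L/2$. The part of $\mathcal D$ with $|\xi-L|\le L/2$ is compact, and there the continuous function $R_{a_*}$ equals $1/\kappa$ only at $(0,L)$.

The integrand of $I$ is at least $b_*/a_*$, since $pe^t\ge1$ on the intervals of integration. Also $\sigma\le\frac12\log N$, and
$$\sinh((1-\eta)\sigma)\ge\sinh\sigma-\eta\sigma\cosh\sigma\ge\bigl(1-\eta(1+\sigma)\bigr)\sinh\sigma.$$
Thus $R\ge(1-O(\delta))R_{a_*}$. For small $\delta$, this exceeds $1/\kappa$ by a fixed amount on $\mathcal D\setminus U$. The same holds for pairs containing the root, whose ratio is at least $a_*N^{-\eta}=(1-O(\delta))a_*$.

Fixing $\delta$ small and combining these bounds with (7), we obtain (2) with $c=1/\kappa+\lambda/\log^2N$. ∎

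**Proof of Theorem 3(a).** We use the following consequence of Reshetnyak's majorization theorem [Reshetnyak, 1968; Alexander et al., 2024]. For every closed unit-speed curve $P$ of finite length in a CAT(0) space, there is a closed unit-speed planar curve $\bar P$ on the same parameter interval with $|\bar P(s)-\bar P(t)|\ge d(P(s),P(t))$ for all $s,t$.

Take $Y=M$ and $f(t)=t/\sqrt2$. The integrand in (4) is then at least $1/\rho$. For $x,y\ne o$, define $\alpha\in[0,\pi]$ by $\Delta(\rho(x),\rho(y),\alpha)=d(x,y)$.

Let $\Gamma$ be a curve from $x$ to $y$ that avoids $o$. Close it with geodesics through $o$, apply the majorization theorem, and translate so that $\bar o=0$. Then $|\bar x|=\rho(x)$: one inequality is the majorization, and the other holds because arc length is preserved. Likewise $|\bar y|=\rho(y)$. Since $|\bar x-\bar y|\ge d(x,y)$, the angle between $\bar x$ and $\bar y$ is at least $\alpha$. Finally, $|\bar\Gamma(s)|\ge\rho(\Gamma(s))>0$, so
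$$\int_\Gamma\frac{ds}{\rho}\ge\int\frac{ds}{|\bar\Gamma(s)|}\ge\alpha.$$

Hence $\theta(x,y)\ge\alpha$ and $\tilde d(x,y)\ge d(x,y)/\sqrt2$. Pairs containing the root give equality, and Claim 5 gives $\tilde d\le d$. The assertion about Algorithm 1 follows as in Theorem 1(a). ∎

## Appendix C. The Lower Bound for $Q_N$ and Identifiability of the Depth

The proof has three steps. We first reduce arbitrary heights to their averages on each level. We then construct a bounded function of the scale that must increase if the distortion is below $\kappa$. Finally, we bound the number of scales over which it can keep increasing.

Suppose that an embedding of $Q_N$ satisfies (2) with $0.45\le c\le1$, and put $h_0=h(\emptyset)$. By (1), $h$ is 1-Lipschitz and
$$c|A|-h_0\le h(A)\le|A|+h_0.$$
Let $u_0=K(1+h_0)$, where $K$ is a sufficiently large absolute constant. Then
$$|A|/3\le h(A)\le2|A|\qquad\text{whenever }|A|\ge u_0/2.\tag{8}$$
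We may assume that $\Lambda=N/(1+h_0)$ exceeds a large absolute constant. Otherwise Theorems 1(c) and 2 follow by enlarging $C$.

Let $A_j$ consist of the first $j$ entries of a uniformly random permutation of $\{1,\dots,N\}$. Put $H(j)=\mathbb Eh(A_j)$, and extend $H$ linearly between consecutive integers. Then $|H'|\le1$. Define
$$\Phi(u)=\int_u^{2u}\frac{\sqrt{1-H'(t)^2}}{H(t)}\,dt.$$

**Claim 6.** *We have $\operatorname{Var}h(A_j)\le4j$ for all $j$. For $u_0\le u\le N/2$,*
$$\frac{cu}{H(u)}\le\sin_*\Phi(u)+O(u^{-1/2}).$$

**Proof.** Reveal the first $j$ entries one at a time. Two possible values of the next entry can be coupled by transposing them, and the resulting sets $A_j$ are at distance at most $2$. The Doob martingale of $h(A_j)$ thus has $j$ increments, each bounded by $2$. This proves the variance bound.

Let $u_0/2\le i<N$, and put $r=h(A_i)$ and $r'=h(A_{i+1})$. By (1), (2) and (8),
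$$2\sin\frac{\theta(A_i,A_{i+1})}2\le\frac{\sqrt{1-(r'-r)^2}}{\sqrt{rr'}}\le\frac3i.$$
Replacing the left side by $\theta(A_i,A_{i+1})$ costs $O(i^{-3})$. For $t\in(i,i+1)$, (8) also gives
$$\frac1{\sqrt{rr'}}=\frac1{H(t)}+O\!\left(\frac{|r-H(i)|+1}{i^2}\right).$$
We have $\mathbb E(r'-r)=H'(t)$. The variance bound and the concavity of $x\mapsto\sqrt{1-x^2}$ now yield
$$\mathbb E\,\theta(A_i,A_{i+1})\le\int_i^{i+1}\frac{\sqrt{1-H'(t)^2}}{H(t)}\,dt+O(i^{-3/2}).$$

Let $j=\lfloor u\rfloor$. Summing over $j\le i<2j$ gives $\mathbb E\theta(A_j,A_{2j})\le\Phi(j)+O(j^{-1/2})$. Put $B=A_{2j}\setminus A_j$. The pairs $(B,A_{2j})$ and $(A_j,A_{2j})$ have the same distribution, so
$$\mathbb E\,\theta(A_j,B)\le2\Phi(j)+O(j^{-1/2}).$$

On the other hand, $d(A_j,B)=2j$. Moving both points radially to height $H(j)$ gives
$$2cj\le|h(A_j)-H(j)|+|h(B)-H(j)|+2H(j)\sin\frac{\theta(A_j,B)}2.$$
Take expectations, and use the variance bound and the three properties of $\sin_*$ stated in Section 2.1. This proves the claim for $j$. Replacing $j$ by $u$ changes $j/H(j)$ and $\Phi(j)$ by $O(1/u)$. ∎

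We now pass to the logarithmic scale $\tau=\log u$. Put
$$q(\tau)=\frac{e^\tau}{H(e^\tau)},\qquad q_*=\frac{\sin\phi}{c},\qquad J=[\log u_0,\ \log(N/2)].$$
By (8), $1/2\le q\le3$ on $[\log u_0,\log N]$. For $\tau\in J$, define
$$W(\tau)=\int_\tau^{\tau+L}\left[(\tau+L-s)\bigl(q(s)-q_*\bigr)+a_*\log\frac{q(s)}{q_*}\right]ds.$$
The bounds on $q$ and the Cauchy–Schwarz inequality give
$$|W(\tau)|\le C,\qquad W(\tau)^2\le C\int_\tau^{\tau+L}(q-q_*)^2.\tag{9}$$

**Claim 7.** *On $J$,*
$$W'(\tau)\ge(c\kappa-1)L\,q(\tau)+\lambda\bigl(q(\tau)-q_*\bigr)^2-Ce^{-\tau/2}.$$

**Proof.** Let $u=e^\tau$. Since $a_*^2+b_*^2=1$, we have $b_*\sqrt{1-(H')^2}\le1-a_*H'$. Divide by $H$ and integrate over $[u,2u]$. As $H(2u)/H(u)=2q(\tau)/q(\tau+L)$, we obtain
$$b_*\Phi(u)\le\int_\tau^{\tau+L}q\;-\;a_*L+a_*\log\frac{q(\tau+L)}{q(\tau)}=W'(\tau)+Lq(\tau)-a_*L.\tag{10}$$

By Claim 6, $\sin_*\Phi(u)\ge y$, where $y=cq(\tau)-Cu^{-1/2}$. Since $cq\ge0.225$, we have $y\in[1/5,1]$ when $K$ is large. The second derivative of $\arcsin$ is at least $1/5$ on $[1/5,1)$, and this interval contains $\sin\phi$. Therefore
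$$\Phi(u)\ge\arcsin y\ge\phi+\frac{y-\sin\phi}{\cos\phi}+\frac{(y-\sin\phi)^2}{10}.$$
Replacing $y$ by $cq(\tau)$ in the last expression costs $O(u^{-1/2})$. Multiplying by $b_*$ and using (3), we get
$$b_*\Phi(u)\ge-a_*L+c\kappa L\,q(\tau)+\frac{b_*c^2}{10}\bigl(q(\tau)-q_*\bigr)^2-O(u^{-1/2}).$$
Comparison with (10) proves the claim. ∎

**Proof of Theorem 1(c).** We may assume $\varepsilon:=c\kappa-1>0$, so that $c>0.45$. It suffices to prove $\varepsilon=O(1/\log^2\Lambda)$.

The interval $J$ has length $\log\Lambda-O(1)$. On its upper half $J'$, we have $e^{-\tau/2}=O(\Lambda^{-1/4})$. If $\varepsilon\le C\Lambda^{-1/4}$ for a suitably large $C$, we are done. Otherwise the error term in Claim 7 can be absorbed, and
$$W'\ge\lambda\bigl(\varepsilon+(q-q_*)^2\bigr)\quad\text{on }J'.$$
Let $w_0,\dots,w_n$ be the values of $W$ at consecutive points of $J'$ spaced by $L$, where $n\ge\lambda\log\Lambda$. By (9),
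$$|w_i|\le C,\qquad w_{i+1}-w_i\ge\lambda(\varepsilon+w_i^2).$$

This sequence is increasing, and $O(\varepsilon^{-1/2})$ of its terms satisfy $|w_i|\le\sqrt\varepsilon$. For each integer $l\ge0$, the number of terms with $2^l\sqrt\varepsilon<|w_i|\le2^{l+1}\sqrt\varepsilon$ is $O(1+2^{-l}\varepsilon^{-1/2})$. Only $O(\log(2+1/\varepsilon))$ values of $l$ occur. Summing gives $n=O(\varepsilon^{-1/2})$, and hence $\varepsilon=O(1/\log^2\Lambda)$. ∎

**Proof of Theorem 2.** Here $h_0=0$ and $c=1/(\kappa+\varepsilon)>0.45$. Moreover, $|c\kappa-1|=O(\varepsilon)$ and $q_*=1/a_*+O(\varepsilon)$. Integrating Claim 7 over $J$ and using $|W|\le C$ gives $\int_J(q-q_*)^2=O(1+\varepsilon\log N)$. Since $q\ge1/2$, it follows that
$$\int_{K}^{N/2}\left(\frac{H(u)}u-a_*\right)^2\frac{du}u=O(1+\varepsilon\log N).$$

The ratio $H(u)/u$ lies in $[0,1]$ and varies by $O(1/j)$ on $[j,j+1]$. The integral therefore differs from $\sum_{j=1}^Nj^{-1}(H(j)/j-a_*)^2$ by $O(1)$. Finally, Claim 6 gives
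$$\mathbb E\left(\frac{h(A_j)}j-a_*\right)^2\le\left(\frac{H(j)}j-a_*\right)^2+\frac4j.$$
Summing with weights $1/j$ proves the theorem. ∎

## Appendix D. The Lower Bound for Trees and the Poincaré Ball

Suppose that (2) holds. By continuity in $c$, it is enough to treat $c<1$. Put $b=\sqrt{1-c^2}>0$.

**Claim 8.** *If $d(x,y)=d(x,y')=\ell>0$ and $d(y,y')=2\ell$, then*
$$\min\{h(y),h(y')\}^2\le h(x)^2+2b\ell\,h(x)+\ell^2.$$

**Proof.** Put $p=h(x)$. If $p=0$, the claim holds because $h$ is 1-Lipschitz. Otherwise, suppose that it fails, and set
$$z=h(y)e^{i\theta(x,y)},\qquad z'=h(y')e^{-i\theta(x,y')}.$$
We have $|z-p|\le\ell$ and $|z|^2=p^2+2p\operatorname{Re}(z-p)+|z-p|^2$. Hence $\operatorname{Re}(z-p)>b\ell$, and
$$|z-p-b\ell|^2<\ell^2-2b^2\ell^2+b^2\ell^2=c^2\ell^2.$$
The same holds for $z'$, so $|z-z'|<2c\ell$.

Both $z$ and $z'$ have positive real part. Thus $\theta(y,y')\le\theta(x,y)+\theta(x,y')<\pi$, and consequently $\tilde d(y,y')\le|z-z'|<2c\ell$. This contradicts (2). ∎

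**Proof of Theorem 3(b), (c).** Start at $x_0=o$. At each step choose a pair $y,y'$ as in Claim 8 with $x=x_j$, and let $x_{j+1}$ be the one of smaller height. Then $h(x_{j+1})^2\le(h(x_j)+b\ell)^2+\ell^2$. By induction, $h(x_j)\le h(o)+(bj+\sqrt j)\ell$. Therefore
$$c\,\rho(x_j)\le2h(o)+(bj+\sqrt j)\ell.\tag{11}$$

For (b), choose the two children of $x_j$, so that $\ell=1$. Taking $j=N$ gives
$$c-\sqrt{1-c^2}\le\delta:=N^{-1/2}+2h(o)/N.$$
The left side vanishes at $c=1/\sqrt2$ and has derivative at least $2$ beyond that point. Hence $c\le1/\sqrt2+\delta/2$, which implies $1/c\ge\sqrt2-\delta$.

For (c), choose $y,y'$ in opposite directions on a geodesic through $x_j$ perpendicular to the segment from $o$ to $x_j$. At $j=0$, use any geodesic through $o$. The hyperbolic Pythagorean theorem gives $\cosh\rho(x_j)=(\cosh\ell)^j$, so $\rho(x_j)\ge j\log\cosh\ell$. Letting $j\to\infty$ in (11), and then $\ell\to\infty$, gives $c\le b$. That is, $1/c\ge\sqrt2$. Part (a) supplies the matching embedding. ∎

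## Appendix E. Derivation of the Constant $\gamma$

**Proof of Theorem 4.** (a) For base points $z,z'$, put $t=\pi\|z-z'\|/\beta$. The Gaussian kernel on a Hilbert space is positive definite [Schoenberg, 1938], so there are unit vectors $\Psi(z)$ with $\langle\Psi(z),\Psi(z')\rangle=e^{-t^2/2}$. Send the point of height $r$ over $z$ to $r\Psi(z)$. The squared distances in the image and in the cone are, respectively,
$$(r-r')^2+2rr'(1-e^{-t^2/2})\quad\text{and}\quad(r-r')^2+2rr'\bigl(1-\cos\min(t,\pi)\bigr).$$

Integrating $\tan t\ge t$ gives $\cos t\le e^{-t^2/2}$ on $[0,\pi/2)$, and this inequality is trivial on $[\pi/2,\pi]$. Together with the definition of $\gamma$, it gives
$$1-e^{-t^2/2}\le1-\cos\min(t,\pi)\le\gamma^2(1-e^{-t^2/2})\qquad(t\ge0).$$
This proves (a).

(b) Let $t_*$ attain the maximum that defines $\gamma$. Take $\beta=\pi$, $n>4$ and $\delta=t_*n^{-1/4}$. Consider the apex together with the points of height $1$ over $\delta\{0,1\}^n\subset\mathbb R^n$.

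Suppose that $F$ maps this set into Hilbert space with $c\tilde d\le\|F(\cdot)-F(\cdot)\|\le\tilde d$. Translate so that the apex maps to $0$. Regard $F$ as a function on $\{0,1\}^n$, and let $\omega_S=\|\widehat F(S)\|^2$ be the squared norms of its Fourier–Walsh coefficients. We have $\|F\|\le1$, and values at adjacent vertices differ by at most $\delta$. Parseval's identity gives
$$\sum_S\omega_S\le1,\qquad4\sum_S|S|\,\omega_S\le n\delta^2=t_*^2\sqrt n.$$

Let $x$ be uniform in $\{0,1\}^n$, and obtain $y$ by flipping each coordinate independently with probability $n^{-1/2}$. The function $g(s)=1-(1-2n^{-1/2})^s$ is increasing and concave, with $g(0)=0$. By Jensen's inequality,
$$\mathbb E\|F(x)-F(y)\|^2=2\sum_S\omega_S\,g(|S|)\le2g\!\left(\frac{t_*^2\sqrt n}4\right)\longrightarrow2\bigl(1-e^{-t_*^2/2}\bigr)$$
as $n\to\infty$.

On the other hand, $\delta\|x-y\|_2\to t_*$ in probability. The mean squared cone distance between the two points therefore tends to $2(1-\cos t_*)$. Hence $1/c\ge\gamma-o(1)$, uniformly in $F$, which proves (b). ∎
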